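# The Limit of Accelerating Personalized PageRank: Sharp Round Complexity in ℓ₁ on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods are a standard way to speed up the computation of Personalized PageRank Vectors (PPVs) on undirected graphs. Chen, Guo, Zhou, Yang and Skiena [4] proved an $\ell_1$ error bound for Nesterov's method that gains a factor $1/\sqrt\alpha$ over power iteration, but puts the graph size inside the logarithm. This paper determines how far such bounds can be improved. Consider graphs with at most $m$ edges, let $\alpha,\epsilon\le 1/2$, and let $m\to\infty$ with $\alpha^{-1}\log(1/\epsilon)=m^{o(1)}$. We prove that the worst-case number of one-hop propagation rounds needed for $\ell_1$ error $\epsilon$ is $(1+o(1))\tau+O(1)$, where

$$\tanh\frac{\log(1/\epsilon)}{2\tau}\cdot\tanh\frac{\log(m/\epsilon)}{2\tau}=\frac{\alpha}{2-\alpha}.$$

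The lower bound allows full knowledge of the graph, while the upper bound uses one polynomial for all graphs. If $\epsilon$ is smaller than every fixed power of $1/\log m$, the one-line Heavy-Ball iteration attains the optimum once its momentum is suitably reduced. For $\alpha\to0$ we also find the exact leading terms for classical Heavy-Ball, Nesterov's method and conjugate gradient, which can exceed the optimum by an unbounded factor. The main tool is a new inequality: to bound a degree-$t$ polynomial of the walk matrix in $\ell_1$, it suffices to bound the polynomial on $[-\rho,\rho]$, where $1/\rho=\cosh\frac{\log 2m}{2t}$.

**Keywords:** Personalized PageRank, lower bound, Heavy-Ball method, Successive Over-Relaxation, reversible Markov chain

## 1 Introduction

Personalized PageRank Vectors measure proximity to a source node and are used in clustering, embedding and graph neural networks. A PPV is a probability vector, so its error is naturally measured in $\ell_1$. With teleportation parameter $\alpha$, power iteration reaches error $\epsilon$ in about $\alpha^{-1}\log(1/\epsilon)$ rounds on every graph. Each round moves information by one hop.

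For undirected graphs, Chen et al. [4] proposed the Heavy-Ball (HB) method, Nesterov's accelerated gradient (NAG), and an over-relaxed push method, FwdPushSOR. All three use the classical parameters for the spectral interval $[\alpha,2-\alpha]$. Their bound for NAG is

$$O\Big(\frac1{\sqrt\alpha}\log\Big(\frac{d_{\max}}{\epsilon}\sqrt{\frac{2n}{\alpha}}\Big)\Big)$$

rounds on a graph with $n$ nodes and maximum degree $d_{\max}$. The graph size enters when an $\ell_2$ estimate is converted to $\ell_1$. This raises two questions. **Q1.** What is the least possible number of rounds, and how must it depend on the graph size? **Q2.** Are the classical parameters still optimal when the error is measured in $\ell_1$?

We answer both, including leading constants. Write $L=\log(1/\epsilon)$ and $N=\log m$. All asymptotic statements refer to the regime

$$m\to\infty,\qquad \alpha,\epsilon\in(0,\tfrac12],\qquad L/\alpha=m^{o(1)},\tag{R}$$

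where $\alpha$ and $\epsilon$ may depend on $m$. The contributions are the following.

- **The optimal number of rounds** is $(1+o(1))\tau+O(1)$, with $\tau$ as in the abstract (Theorem 1). Its order is $\min\{L/\alpha,\sqrt{L(L+N)/\alpha}\}$. In particular, if $\alpha\log m\ge\log(1/\epsilon)$, no one-hop method beats power iteration by more than a constant factor.
- **A free spectral gap in $\ell_1$.** The usual conversion from $\ell_2$ to $\ell_1$ remains valid, up to a logarithmic factor, when $[-1,1]$ is replaced by a shorter interval (Theorem 5). This holds on every undirected graph, whatever its spectrum.
- **An optimal one-line method.** TunedHB is HB tuned to the shorter interval. It attains the optimal count when $L/\log N\to\infty$. For every $\alpha$ and every $t\le(m/6)^{1/3}$, its worst-case error after $t$ rounds is within a factor $O(t^{5/2}\log m)$ of the best possible (Theorems 2 and 8).
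- **Exact counts for the classical methods** as $\alpha\to0$ (Theorem 9). They show that the NAG bound of [4] is tight for NAG up to a constant factor. They also cover conjugate gradient (CG), although CG adapts to the graph.

When also $\alpha(L+N)=o(L)$, the results compare two means of $\log(1/\epsilon)$ and $\log(m/\epsilon)$.

| Method | Worst-case rounds $\times\sqrt{2\alpha}$, up to $1+o(1)$ |
|---|---|
| Best possible | geometric mean, $\sqrt{L(L+N)}$ |
| TunedHB, if $L/\log N\to\infty$ | geometric mean, $\sqrt{L(L+N)}$ |
| Classical HB, and CG | arithmetic mean, $L+N/2$ |
| NAG | twice the arithmetic mean, $2L+N$ |

Sec. 2 reviews earlier work and Sec. 3 fixes notation. Sec. 4 proves the lower bound and the $\ell_1$ inequality. Sec. 5 treats the algorithms, and Sec. 6 concludes. The appendix contains the proof of Theorem 9.

## 2 Related Work

**Accelerated iterations for PPVs.** The classical parameters are due to Young [16] for SOR and Polyak [10] for HB. Chen et al. [4] applied them to PPVs, building on FwdPush [1] and its analysis by Wu et al. [14]. Yang et al. [15] use a Chebyshev expansion on $[-1,1]$ to obtain an accelerated power method with an $\ell_2$ guarantee. Converting such a guarantee to $\ell_1$ by Cauchy–Schwarz gives $O((L+N)/\sqrt\alpha)$ rounds.

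**How far a reversible walk travels.** The Carne–Varopoulos bound [3, 12] limits the displacement of a reversible walk, and Barlow and Perkins [2] gave examples of matching order. Carne's proof expands a power in Chebyshev polynomials. Truncating this expansion, as in [11], already gives $O(\sqrt{L(L+N)/\alpha})$ rounds, so we do not claim the order of magnitude as new. That argument does not give the optimal constant.

The closest work is by Virág [13]. He proved that, given the distance and the volume of a target set, the biased walk on a weighted path is asymptotically the fastest to reach it. This essentially determines the radius that contains most of a PPV, and our lower-bound graph is an unweighted version of his example. A bound on the radius does not supply an iteration that computes the PPV. Our contribution is that one polynomial, chosen without seeing the graph, matches this radius.

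**Markov operators on $\ell_p$.** Liskevich and Perelmuter [9] bounded the $L^p$ numerical range of symmetric Markov generators by reducing to an inequality on two points. Lemma 7 uses the same reduction in discrete time. To our knowledge, the contour along which we vary $p$, and the resulting Theorem 5, are new.

**Local algorithms.** Recent algorithms greatly reduce the total work for degree-normalized error [5, 8, 17]. Fountoulakis and Martínez-Rubio [6] show that classical acceleration can increase the work for $\ell_1$-regularized PageRank. These results concern other costs and error measures, and are incomparable with ours.

## 3 Preliminary

**Notations.** Graphs are simple, connected, unweighted and undirected, with at least one and at most $m$ edges. We assume $m\ge4$. Let $A$ be the adjacency matrix, $D=\operatorname{diag}(d_u)$ the degree matrix, and $P=AD^{-1}$. Let $\alpha\in(0,1)$ and $\beta=1-\alpha$. The volume of a node set is the sum of its degrees. Logarithms are natural. The Chebyshev polynomials are $T_j$ and $U_j$, with $U_{-1}=0$. On $[-1,1]$ they satisfy $|T_j|\le1$ and $|U_j|\le j+1$.

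For a complex vector $x$ and $1\le p\le2$, put

$$\|x\|_{(p)}=\Big(\sum_u d_u\,|x_u/d_u|^p\Big)^{1/p}.$$

Then $\|e_s\|_{(p)}\le1$, and Hölder's inequality gives

$$\|x\|_1\le(2m)^{1-1/p}\|x\|_{(p)}.\tag{1}$$

The matrix $P$ is self-adjoint for $\|\cdot\|_{(2)}$, with spectrum in $[-1,1]$. Hence every continuous function $g$ satisfies

$$\|g(P)e_s\|_1\le\sqrt{2m}\,\max_{[-1,1]}|g|.\tag{2}$$

### 3.1 Personalized PageRank Vector and rounds

The PPV of a source $s$ is $x^*=\alpha(I-\beta P)^{-1}e_s$. It is the distribution of a random walk from $s$ stopped at an independent time $K$ with $\Pr(K\ge j)=\beta^j$.

A **$t$-round estimate** is any vector supported on the nodes at distance less than $t$ from $s$. The $t$-th iterates of power iteration, HB, NAG and CG, started from zero, are $t$-round estimates. So are the estimates of FwdPush, FwdPushSOR and FwdPush-Mean [4] after $t$ queue epochs.

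A **polynomial** $t$-round estimate has the form $x^t=q(P)e_s$ with $\deg q<t$. Its residual is $r^t=R(P)e_s$, where $R(z)=1-(1-\beta z)q(z)/\alpha$ is the *residual polynomial*. Since $x^*-x^t=\alpha(I-\beta P)^{-1}r^t$,

$$\tfrac\alpha2\|r^t\|_1\le\|x^*-x^t\|_1\le\|r^t\|_1,\qquad \|x^*-x^t\|_{(2)}\le\|r^t\|_{(2)}.\tag{3}$$

We compare two quantities, both functions of $(\alpha,\epsilon,m)$.

- $t_{\rm hop}$ is the least $t$ such that every graph and source admit some $t$-round estimate with $\ell_1$ error at most $\epsilon$.
- $t_{\rm poly}$ is the least $t$ such that a single polynomial $q$ of degree less than $t$ achieves this error for all graphs and sources.

Clearly $t_{\rm hop}\le t_{\rm poly}$.

### 3.2 The rate function

For $\theta\ge0$ define

$$\sigma(\theta)=\operatorname{arccosh}\frac{\cosh\theta}{\beta},\qquad\mu(\theta)=\sigma(\theta)-\theta,\qquad\sigma_0=\sigma(0).$$

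Then $\mu'=\tanh\theta/\tanh\sigma-1\in[-1,0)$. So $\mu$ decreases from the classical accelerated rate $\sigma_0$ to the power-iteration rate $\log(1/\beta)$. Put

$$\theta_t=\frac{\log 2m}{2t},\qquad E_t=e^{-t\mu(\theta_t)}.$$

The map $t\mapsto t\,\mu(N/2t)$ increases strictly from $0$ to $\infty$. Let $\tau(L,N)$ be the point where it equals $L$. The function $\tau$ is increasing in both arguments, and

$$\tau(cL,cN)=c\,\tau(L,N)\quad(c>0),\qquad\tau(L,N)\le L/\alpha.\tag{4}$$

With $x=L/2\tau$ and $y=(L+N)/2\tau$, the defining equation reads $\beta\cosh(y+x)=\cosh(y-x)$. Equivalently,

$$\tanh x\,\tanh y=\frac{\alpha}{2-\alpha},$$

which is the equation in the abstract.

For $\alpha\le\frac12$ we have $\tanh^2x\le\frac13$, so $x\min\{1,y\}=\Theta(\alpha)$. This gives

$$\tau=\Theta\big(\min\{L/\alpha,\ \sqrt{L(L+N)/\alpha}\}\big).$$

Concavity gives $\tanh x\ge(x/y)\tanh y$. Thus $\alpha(L+N)=o(L)$ forces $y\to0$, and then $\tau\sim\sqrt{L(L+N)/(2\alpha)}$.

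## 4 Round complexity analysis

This section states the main theorem and establishes its two ingredients. The proof is completed in Sec. 5.1.

**Theorem 1 (Optimal number of rounds).** *In regime (R), both $t_{\rm hop}$ and $t_{\rm poly}$ equal $(1+o(1))\,\tau(L,N)+O(1)$. If moreover $L/\log N\to\infty$, then TunedHB (Algorithm 1) reaches $\ell_1$ error $\epsilon$ on every graph within this number of rounds.*

### 4.1 A lower bound from layered graphs

**Theorem 2 (Lower bound).** *Let $\alpha\in(0,1)$, $t\ge1$ and $m\ge6t^3$. There is a bipartite graph with at most $m$ edges, and a source, for which every $t$-round estimate has $\ell_1$ error at least $E_t/(7t^{3/2})$.*

We first describe the graph and prove two lemmas. For $\theta\ge0$ and an integer $B\ge2$, the graph $\mathcal H(t,\theta,B)$ has layers $\mathcal V_0=\{s\},\mathcal V_1,\dots,\mathcal V_{t+1}$. Consecutive layers are completely joined, and the layer sizes are

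$$n_0=n_1=1,\qquad n_{k+1}=\lceil e^{2\theta}n_{k-1}\rceil\ \ (1\le k<t),\qquad n_{t+1}=2Bt\,n_{t-1}.$$

Let $c_k=n_kn_{k+1}$ be the number of edges between $\mathcal V_k$ and $\mathcal V_{k+1}$. Then $c_0\le\dots\le c_{t-1}$ and $c_t=2Bt\,c_{t-1}$. By induction, $n_k\le(\lfloor k/2\rfloor+1)e^{\theta k}\le te^{\theta t}$ for $k\le t$. Therefore

$$\mathcal H(t,\theta,B)\text{ has at most }3Bt^3e^{2\theta t}\text{ edges.}\tag{5}$$

From layer $k<t$, the walk moves outward with a probability $p_k\ge p_\theta:=e^\theta/(2\cosh\theta)$. In particular $p_0=1$.

**Lemma 3.** *Let $z\ge1$ and $\nu=\operatorname{arccosh}(z\cosh\theta)-\theta$. On $\mathcal H(t,\theta,B)$:*

*(a) every polynomial $R$ of degree at most $t$ satisfies $\|R(P)e_s\|_1\ge|R(z)|e^{-t\nu}$;*

*(b) the hitting time $H$ of $\mathcal V_t$ from $s$ satisfies $\mathbb E z^{-H}\ge e^{-t\nu}$.*

*Proof.* Define $Q_0=1$, $Q_1=z$, and $zQ_k=p_kQ_{k+1}+(1-p_k)Q_{k-1}$ for $1\le k<t$. For $k<t$,

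$$1\le z=p_\theta e^\nu+(1-p_\theta)e^{-\nu}\le p_ke^\nu+(1-p_k)e^{-\nu}.$$

So $Q_1/Q_0\in[1,e^\nu]$. If $Q_k/Q_{k-1}\in[1,e^\nu]$, the same display shows that

$$\frac{Q_{k+1}}{Q_k}=\frac{z-(1-p_k)Q_{k-1}/Q_k}{p_k}\in[1,e^\nu].$$

Hence $1\le Q_k\le e^{t\nu}$ for all $k\le t$.

Let $h$ equal $Q_k$ on $\mathcal V_k$ for $k\le t$, and $0$ on $\mathcal V_{t+1}$. If $x$ is supported on layers below $t$, then $h^\top Px=z\,h^\top x$. Thus $h^\top R(P)e_s=R(z)$, which gives (a).

For the walk $X_j$, the process $z^{-j}h(X_j)$ stopped at $H$ is a bounded martingale. Hence $Q_t\,\mathbb Ez^{-H}=1$, which gives (b). ∎

**Lemma 4.** *On $\mathcal H(t,\theta,B)$, every $t$-round estimate has $\ell_1$ error at least $(1-1/B)e^{-t\mu(\theta)}$.*

*Proof.* The error is at least the mass of $x^*$ on $\mathcal V_t\cup\mathcal V_{t+1}$. Lemma 3(b) with $z=1/\beta$ gives $\Pr(K\ge H)=\mathbb E\beta^H\ge e^{-t\mu(\theta)}$.

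The layer index $Y_j$ of the walk is a Markov chain with stationary measure $\operatorname{vol}(\mathcal V_k)$. By stationarity, for every $j$,

$$\operatorname{vol}(\mathcal V_t)\Pr(Y_j<t\mid Y_0=t)\le\sum_{k<t}\operatorname{vol}(\mathcal V_k)\le2t\,c_{t-1}\le\frac{\operatorname{vol}(\mathcal V_t)}B.$$

So, given $K\ge H$, the walk stops in $\mathcal V_t\cup\mathcal V_{t+1}$ with probability at least $1-1/B$. ∎

*Proof of Theorem 2.* Take $B=2$ and $e^{2\theta t}=m/(6t^3)$. By (5) the graph has at most $m$ edges. Since $\mu'\ge-1$, we have $t\mu(\theta)\le t\mu(\theta_t)+\frac12\log(12t^3)$. Now apply Lemma 4 and use $2\sqrt{12}<7$. ∎

### 4.2 A free spectral gap in ℓ₁

Inequality (2) requires control of a polynomial on all of $[-1,1]$. The next theorem shows that the factor $\sqrt{2m}$ already pays for the two ends of this interval.

**Theorem 5 (Free spectral gap).** *Let $\Lambda\ge2m$, let $t\ge1$ be an integer, and put $\theta=\frac{\log\Lambda}{2t}$ and $\rho=1/\cosh\theta$. For every graph, every source, and every polynomial $F$ of degree at most $t$,*

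$$\|F(P)e_s\|_1\le16\log(\Lambda t)\,\sqrt\Lambda\,\max_{[-\rho,\rho]}|F|.$$

The proof writes $F(P)$ as a contour integral and bounds the resolvent in a different $\ell_p$ norm at each point. Near $\rho\cosh(\eta+i\xi)$, the polynomial can exceed its maximum on $[-\rho,\rho]$ by a factor $e^{t\eta}$. The choice $p=2/(1+\eta/\theta)$ reduces the loss in (1) by exactly this factor. We need a contour on which this $p$ can be used.

The contour is built from points $w=\eta+i\xi$ that satisfy

$$0<\eta\le\theta,\qquad\cos^2\xi=C(\eta):=\cosh^2\eta\,\Big(1-\theta\tanh\theta\,\frac{\tanh\eta}{\eta}\Big).\tag{6}$$

Since $|\sinh w|^2=\cosh^2\eta-\cos^2\xi$, such points obey

$$|\sinh w|^2=\theta\tanh\theta\,\frac{\sinh\eta\cosh\eta}{\eta}\ge\tanh^2\theta.\tag{7}$$

**Lemma 6 (Supporting line).** *Let $w$ satisfy (6) and put $a=\eta/\theta$. For all real $\phi,\psi$,*

$$\operatorname{Re}\Big(\overline{\sinh w}\;\frac{\cosh(a\phi+i\psi)}{\cosh\phi}\Big)\le\rho\sinh\eta\cosh\eta.$$

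*Proof.* The real part of $\overline{\sinh w}\,\cosh(a\phi+i\psi)$ is

$$\sinh\eta\cos\xi\cosh(a\phi)\cos\psi+\cosh\eta\sin\xi\sinh(a\phi)\sin\psi.$$

By Cauchy–Schwarz, its square is at most $\sinh^2\eta\cos^2\xi+|\sinh w|^2\sinh^2(a\phi)$. It therefore suffices to show that the even function

$$\Phi(\phi)=\rho^2\sinh^2\eta\cosh^2\eta\cosh^2\phi-\sinh^2\eta\cos^2\xi-|\sinh w|^2\sinh^2(a\phi)$$

is nonnegative.

First, $\Phi(\theta)=\sinh^2\eta\,(\cosh^2\eta-\cos^2\xi-|\sinh w|^2)=0$. Next, (7) gives $a|\sinh w|^2=\tanh\theta\sinh\eta\cosh\eta$. Hence, for $\phi>0$,

$$\Phi'(\phi)=\tanh\theta\,\sinh\eta\cosh\eta\,\sinh2\phi\,\Big(\frac{\sinh2a\theta}{\sinh2\theta}-\frac{\sinh2a\phi}{\sinh2\phi}\Big).$$

The ratio $\sinh(ax)/\sinh x$ is nonincreasing for $x>0$, because $a\le1$ and $x\coth x$ is increasing. So $\Phi'\le0$ on $(0,\theta)$ and $\Phi'\ge0$ on $(\theta,\infty)$. Thus $\Phi\ge0$. ∎

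**Lemma 7 (Resolvent bound).** *Let $w$ satisfy (6), let $\delta>0$, and put $z=\rho\cosh(w+\delta)$. Then $zI-P$ is invertible and*

$$\|(zI-P)^{-1}e_s\|_1\le\frac{e^{t(\theta-\eta)}}{\rho\,|\sinh w|\sinh\delta}.$$

*Proof.* Put $a=\eta/\theta$ and $p=2/(1+a)$. Given a vector $x$, let $f=D^{-1}x$ and $g_u=\overline{f_u}\,|f_u|^{p-2}$, with $g_u=0$ when $f_u=0$. Then

$$g^\top(zI-P)x=z\|x\|_{(p)}^p-\sum_{\text{edges }uv}(f_vg_u+f_ug_v).\tag{8}$$

An edge with $f_uf_v=0$ contributes zero. For any other edge, write $f_v/f_u=e^{(1+a)\phi+i\psi}$ with $\phi,\psi$ real. Then $|f_v|^p=e^{2\phi}|f_u|^p$, and

$$f_vg_u+f_ug_v=|f_u|^p\big(e^{(1+a)\phi+i\psi}+e^{(1-a)\phi-i\psi}\big)=\big(|f_u|^p+|f_v|^p\big)\frac{\cosh(a\phi+i\psi)}{\cosh\phi}.$$

The weights $|f_u|^p+|f_v|^p$, summed over all edges, give $\|x\|_{(p)}^p$. Also, the addition formula for $\cosh$ gives

$$\operatorname{Re}\big(\overline{\sinh w}\,z\big)=\rho\sinh\eta\cosh\eta\cosh\delta+\rho|\sinh w|^2\sinh\delta.$$

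Multiply (8) by $\overline{\sinh w}$, take real parts, and apply Lemma 6 to each edge. This yields

$$|g^\top(zI-P)x|\ge\rho\,|\sinh w|\sinh\delta\,\|x\|_{(p)}^p.$$

By Hölder's inequality, the left side is at most $\|(zI-P)x\|_{(p)}\|x\|_{(p)}^{p-1}$. Hence $zI-P$ is invertible, and its inverse has $(p)$-norm at most $1/(\rho|\sinh w|\sinh\delta)$. Finally apply (1), noting that $(2m)^{1-1/p}\le\Lambda^{(1-a)/2}=e^{t(\theta-\eta)}$. ∎

*Proof of Theorem 5.* Put $M=\max_{[-\rho,\rho]}|F|$ and $\delta=1/t$. Since $\Lambda\ge8$, we have $\log\Lambda\ge2$ and $\delta\le\theta$. The maximum principle for the polynomial $\zeta^tF(\rho(\zeta+\zeta^{-1})/2)$ on the unit disk gives Bernstein's inequality

$$|F(\rho\cosh v)|\le Me^{t\operatorname{Re}v}\qquad(\operatorname{Re}v\ge0).\tag{9}$$

*The contour.* Set $C(0)=1-\theta\tanh\theta$. The bracket in (6) is strictly increasing, so $C$ is strictly increasing on the interval where it is nonnegative. Also $C(\theta)=1$.

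For $\xi\in[0,2\pi]$, let $\eta(\xi)$ be the least $\eta\in[0,\theta]$ with $C(\eta)\ge\cos^2\xi$. This function is continuous, and monotone on each quarter of $[0,2\pi]$. Define the closed rectifiable curve

$$\Gamma:\quad z(\xi)=\rho\cosh\big(\eta(\xi)+\delta+i\xi\big).$$

The imaginary part of $z(\xi)$ has the sign of $\sin\xi$, and $z(0)=-z(\pi)=\rho\cosh(\theta+\delta)>1$. So $\Gamma$ winds once around $[-1,1]$, and

$$F(P)e_s=\frac1{2\pi i}\int_\Gamma F(z)(zI-P)^{-1}e_s\,dz.$$

Split $\Gamma$ into $\Gamma_1$, where $\eta(\xi)>0$, and the possibly empty part $\Gamma_0$, where $\eta(\xi)=0$.

*The part $\Gamma_1$.* Here $w=\eta(\xi)+i\xi$ satisfies (6), and $\sin^2\xi<\theta\tanh\theta\le\theta^2$. In each quarter, $\xi$ therefore varies by at most $\pi\theta/2$, and $\eta$ varies monotonically by at most $\theta$. The total length traced by $w$ is at most $(4+2\pi)\theta$.

We have $|dz|=\rho|\sinh(w+\delta)|\,|dw|$. By (7) and $\coth x\le1+1/x$,

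$$\frac{|\sinh(w+\delta)|}{|\sinh w|\sinh\delta}\le\coth\delta+|\coth w|\le\coth\delta+1+\coth\theta\le5t.$$

By (9) and Lemma 7, the contribution of $\Gamma_1$ has $\ell_1$ norm at most

$$\frac1{2\pi}\cdot eMe^{t\theta}\cdot5t\cdot(4+2\pi)\theta\le12\,M\sqrt\Lambda\,\log\Lambda.$$

*The part $\Gamma_0$.* Its contribution is $G(P)e_s$, where

$$G(\lambda)=\frac1{2\pi i}\int_{\Gamma_0}\frac{F(z)}{z-\lambda}\,dz.$$

On $\Gamma_0$ we have $|F|\le eM$ and $\cos^2\xi\le1-\theta\tanh\theta\le1/\cosh^2\theta$. Since $\delta\le\theta$, this gives $|\operatorname{Re}z|\le\rho$. Replacing $\lambda\in[-1,1]$ by the nearest point $\rho\cos\psi$ of $[-\rho,\rho]$ therefore does not increase $|z-\lambda|$. With $v=\delta+i\xi$,

$$\frac{|dz|}{|z-\rho\cos\psi|}=\Big|\frac{\sinh v}{\cosh v-\cos\psi}\Big|\,d\xi=\Big|1+\frac1{e^{v+i\psi}-1}+\frac1{e^{v-i\psi}-1}\Big|\,d\xi.$$

For $|\xi|\le\pi$ we have $|e^{\delta+i\xi}-1|\ge\max\{\delta,2|\xi|/\pi\}$. So the modulus of each of the last two fractions integrates over a period to at most $\pi(1+\log2t)$. It follows that

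$$\max_{[-1,1]}|G|\le eM(2+\log2t)\le M(4\log\Lambda+3\log t).$$

Apply (2) to $G$ and add the two contributions. ∎

**Remark.** The interval is essentially the shortest possible. Take $F(z)=T_t(z\cosh\theta')$ with $\theta'=(1+c)\theta$ for a fixed $c>0$. Then $|F|\le1$ for $|z|\le1/\cosh\theta'$. On every graph, however, the entries of $F(P)e_s$ sum to $F(1)\ge\frac12\Lambda^{(1+c)/2}$. This exceeds $16\log(\Lambda t)\sqrt\Lambda$ when $t\le\Lambda$ and $\Lambda$ is large.

## 5 Momentum-based Methods in ℓ₁

### 5.1 Heavy-Ball with reduced momentum

Theorem 5 suggests tuning HB as if the spectrum of $P$ lay in $[-\rho,\rho]$, even though $1$ is an eigenvalue.

> **Algorithm 1: TunedHB$(\mathcal G,\alpha,s,t)$**
>
> 1. Set $\theta=\frac{\log2m}{2t}$, $\ \sigma=\operatorname{arccosh}\frac{\cosh\theta}{1-\alpha}$, $\ \omega=1+e^{-2\sigma}$.
> 2. Set $x^0=0$ and $x^1=\alpha e_s$.
> 3. For $j=1,\dots,t-1$, set $x^{j+1}=\omega\big((1-\alpha)Px^j+\alpha e_s\big)+(1-\omega)x^{j-1}$.
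> 4. Return $x^t$.

Setting $\theta=0$ instead gives **classical HB**. Its parameter

$$\omega_0=1+e^{-2\sigma_0}=1+\Big(\frac{\beta}{1+\sqrt{1-\beta^2}}\Big)^2$$

is both Polyak's step size and the SOR parameter used in [4]. TunedHB replaces $\beta$ by $\rho\beta$ in this formula, where $\rho=1/\cosh\theta$. Its momentum $\omega-1$ is therefore smaller.

**Theorem 8.** *For all $\alpha\in(0,1)$ and $t\ge1$, the output of TunedHB satisfies*

$$\|x^t-x^*\|_1\le16\log(2mt)\,(1+t\tanh\sigma)\,E_t.$$

*Proof.* The residual polynomials satisfy $R_0=1$, $R_1=\beta z$ and $R_{j+1}=\omega\beta zR_j-(\omega-1)R_{j-1}$. Put $y=z\cosh\theta$. Then $\omega\beta z=2e^{-\sigma}y$ and $R_1=e^{-\sigma}(1+\tanh\sigma)y$. The Chebyshev recurrence gives

$$R_t(z)=e^{-t\sigma}\big(T_t(y)+\tanh\sigma\cdot y\,U_{t-1}(y)\big).\tag{10}$$

Hence $|R_t|\le e^{-t\sigma}(1+t\tanh\sigma)$ on $[-\rho,\rho]$. Apply (3) and Theorem 5 with $\Lambda=2m$, for which $\sqrt\Lambda\,e^{-t\sigma}=E_t$. ∎

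*Proof of Theorem 1.* Fix $\gamma\in(0,1)$ and let $m$ be large. Write $\tau=\tau(L,N)$ and $N'=\log2m\le(1+\gamma)N$. By (4) and (R), every $t$ below is $m^{o(1)}$.

*Lower bound.* Choose a constant $B$ with $(1-1/B)2^\gamma>1$. Let $1\le t\le(1-\gamma)\tau$ and $\theta=(1-\gamma)N/2t$. By (5), $\mathcal H(t,\theta,B)$ has at most $3Bt^3m^{1-\gamma}\le m$ edges. By (4), $t\mu(\theta)\le(1-\gamma)L$. Lemma 4 then bounds the error below by $(1-1/B)\epsilon^{1-\gamma}>\epsilon$. Thus $t_{\rm hop}>(1-\gamma)\tau$.

*Upper bound when $L/\log N\to\infty$.* Run TunedHB with

$$t=\lceil\tau((1+\gamma)L,N')\rceil\le(1+\gamma)\tau+1.$$

Then $u:=t\mu(\theta_t)\ge(1+\gamma)L$ and $t\sigma=u+N'/2$. By Theorem 8, the error is at most

$$32N'(1+N'+u)e^{-u}\le32N'(1+N'+2L)\,\epsilon^{1+\gamma}\le\epsilon.$$

This proves the claim about TunedHB. In particular, it bounds $t_{\rm poly}$ whenever $L\ge\sqrt N$.

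*Upper bound when $L<\sqrt N$.* We apply Carne's expansion on the shorter interval. Put

$$t=\lceil\tau((1+\gamma)^3L,N')\rceil,\qquad\theta=\theta_t,\qquad\rho=\frac1{\cosh\theta},\qquad k=\Big\lceil\frac{(1+\gamma)L}{\log(1/\beta)}\Big\rceil.$$

Let $Z_i$ be a sum of $i$ independent uniform signs. The identity $\cos^i\psi=\mathbb E\cos(Z_i\psi)$ gives $z^i=\rho^i\,\mathbb E\,T_{|Z_i|}(z/\rho)$. Define

$$q(z)=\alpha\sum_{i<k}\beta^i\rho^i\,\mathbb E\big[T_{|Z_i|}(z/\rho);\ |Z_i|<t\big].$$

This polynomial has degree less than $t$ and depends on the graph only through $m$.

We bound the discarded terms. For $t\le j<k$, Theorem 5 with degree $j$ and $\Lambda=e^{2j\theta}\ge2m$ gives

$$\|T_j(P/\rho)e_s\|_1\le16(2j\theta+\log j)e^{j\theta}\le32kN'e^{j\theta}.$$

Next, with $\mu=\mu(\theta)$, we have $\log(1/\beta)=\log\cosh(\theta+\mu)-\log\cosh\theta\ge\mu\tanh\theta$. Since $t\mu\ge(1+\gamma)^3L$, every $i<k$ satisfies $i\tanh\theta\le t/(1+\gamma)^2$. Concavity of $\tanh$ gives

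$$\log\cosh((1+\gamma)\theta)-\log\cosh\theta\le\gamma\theta(1+\gamma)\tanh\theta.$$

Consequently, for $i<k$,

$$\rho^i\,\mathbb E\big[e^{\theta|Z_i|};\ |Z_i|\ge t\big]\le2e^{-\gamma\theta t}\Big(\frac{\cosh((1+\gamma)\theta)}{\cosh\theta}\Big)^i\le2e^{-\gamma^2\theta t/(1+\gamma)}\le2(2m)^{-\gamma^2/4}.$$

Comparing $q(P)e_s$ with $x^*=\alpha\sum_{i\ge0}\beta^iP^ie_s$, we obtain

$$\|x^*-q(P)e_s\|_1\le\beta^k+64kN'(2m)^{-\gamma^2/4}.$$

The first term is at most $\epsilon^{1+\gamma}\le2^{-\gamma}\epsilon$. The second is $o(\epsilon)$, because $k=m^{o(1)}$ and $\epsilon>e^{-\sqrt N}$. Hence $t_{\rm poly}\le(1+\gamma)^3\tau+1$. Since $\gamma$ was arbitrary, the theorem follows. ∎

### 5.2 The classical methods

We now return to Q2. Put $\kappa=\sqrt{\alpha/(2-\alpha)}$ and $b=(1-\kappa)/(1+\kappa)$. **NAG** starts from $x^0=v^0=0$ and iterates

$$v^{j+1}=x^j+\frac{\alpha e_s-(I-\beta P)x^j}{2-\alpha},\qquad x^{j+1}=v^{j+1}+b\,(v^{j+1}-v^j).$$

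**CG** is run from zero, in exact arithmetic, on the symmetric system

$$(I-\beta D^{-1/2}AD^{-1/2})\,y=\alpha D^{-1/2}e_s,$$

and returns $x^t=D^{1/2}y^t$.

Let $t_{\rm HB}$, $t_{\rm NAG}$ and $t_{\rm CG}$ be the least $t$ for which the $t$-th iterate of classical HB, NAG and CG, respectively, has $\ell_1$ error at most $\epsilon$ for all graphs and sources.

**Theorem 9.** *In regime (R) with $\alpha\to0$,*

$$t_{\rm HB}\sim t_{\rm CG}\sim\frac{L+N/2}{\sqrt{2\alpha}},\qquad t_{\rm NAG}\sim\frac{2L+N}{\sqrt{2\alpha}}.$$

The proof is in Appendix A.

**Remark.** Fix $\epsilon$. For $\alpha=1/\log^2m$, all three methods need $\Theta(\log^2m)$ rounds, as does power iteration, while $\Theta(\log^{3/2}m)$ is optimal. For $\alpha=1/\log m$, they need $\Theta(\log^{3/2}m)$ rounds, while power iteration needs only $\Theta(\log m)$.

**Remark (FwdPushSOR on bipartite graphs).** Run FwdPushSOR with threshold zero on a bipartite graph. Its epochs alternate between the two sides. The residual $w^j$ on the side being pushed, at the start of epoch $j=0,1,\dots$, satisfies

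$$w^{j+1}=\omega\beta Pw^j+(1-\omega)w^{j-1},\qquad w^0=e_s,\quad w^{-1}=0.$$

The estimate after $t$ epochs is $\alpha\omega\sum_{j<t}w^j$. It follows the recurrence of Algorithm 1 with $x^1=\omega\alpha e_s$, and (10) becomes $R_t=e^{-t\sigma}(U_t(y)-e^{-\sigma}U_{t-1}(y))$.

With the tuned $\omega$, Theorem 8 therefore holds with $2t+1$ in place of $1+t\tanh\sigma$. With $\omega_0$, the proof for HB in Appendix A applies, since its graphs are bipartite and $R_t$ has leading coefficient $(2e^{-\sigma_0})^t$. So in this setting Young's parameter also needs the arithmetic-mean number of epochs.

## 6 Discussion

We determined the worst-case number of propagation rounds for PPVs in $\ell_1$, to leading order, in regime (R). The dependence on graph size in the accelerated bound of [4] cannot be removed by any one-hop method, but it can be reduced. When $\alpha(L+N)=o(L)$, classical HB exceeds the optimum by the ratio of an arithmetic to a geometric mean. This ratio is only $3/(2\sqrt2)\approx1.06$ at $\epsilon=1/m$, and it is unbounded when $\log(1/\epsilon)=o(\log m)$.

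These are worst-case results, and we make no claim about typical datasets. The lower bound counts rounds rather than arithmetic operations. It does not apply to global Gauss–Seidel sweeps or Laplacian solvers, which move information many hops in one step.

Two questions remain. We have not determined the leading constant when $\alpha$ is polynomially small in $m$, although Theorems 5 and 8 still hold there. We also do not know whether constant momentum attains the optimum for fixed $\epsilon$, where our proof uses a different polynomial.

## A Proof of Theorem 9

As $\alpha\to0$, we have $\sigma_0\sim\sqrt{2\alpha}$ and $\log\frac1{1-\kappa}\sim\frac12\sqrt{2\alpha}$. By (R), $1/\alpha$ and every $t$ below are $m^{o(1)}$.

We use two standard facts about CG [7]. First, its residual $r^t$ is orthogonal to $e_s,Pe_s,\dots,P^{t-1}e_s$ in the inner product of $\|\cdot\|_{(2)}$. Second, because the condition number is at most $\kappa^{-2}$, its energy-norm error is at most $2b^t$ times the initial one. Here $b=e^{-\sigma_0}$, since $\tanh(\sigma_0/2)=\kappa$.

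### A.1 The NAG polynomial and the upper bounds

The residual polynomials of NAG satisfy $R_0=1$, $R_1=(1-\kappa)(1+z)-b$, and

$$R_{j+1}=(1-\kappa)(1+z)R_j-\tfrac12(1-\kappa)^2(1+z)R_{j-1}.$$

Put $S_j=U_j-bU_{j-1}$, and let $J$ be binomial with parameters $t$ and $\frac12$. We claim that

$$R_t(z)=(1-\kappa)^t\,\mathbb E\,S_J(z).\tag{11}$$

The cases $t=0,1$ are direct. On sequences obeying the Chebyshev recurrence, the shift $\Sigma$ satisfies $\Sigma^2=2z\Sigma-1$. So $\Pi=(1+\Sigma)/2$ satisfies $\Pi^2=(1+z)\Pi-\frac12(1+z)$. Since $\mathbb ES_J=(\Pi^tS)_0$, both sides of (11) obey the same recurrence.

On $[-1,1]$ we have $|S_j|\le2j+1$. By (2), (3) and (11), the NAG error is at most $m^{1/2+o(1)}(1-\kappa)^t$. By (10) with $\theta=0$, the HB error is at most $m^{1/2+o(1)}e^{-t\sigma_0}$. The same bound holds for CG by (1), since passing from the energy norm to $\|\cdot\|_{(2)}$ costs a factor at most $1/\kappa$. These estimates give the three upper bounds.

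### A.2 Small values of $t$

If $t\sigma_0\le\frac13$, Lemma 4 with $\theta=0$ and $B=4$ gives error at least $\frac34e^{-1/3}>\frac12\ge\epsilon$ for all three methods. We may therefore assume $t>1/(3\sigma_0)$. Then $t\to\infty$ and $\alpha=\Omega(t^{-2})$. For the rest of the proof, fix $\gamma\in(0,\frac1{25})$.

### A.3 Lower bound for HB and CG

Suppose $t\sigma_0\le(1-3\gamma)(L+N/2)$, and put $\theta=\min\{\gamma,(1-\gamma)N/2t\}$. Take $\mathcal H(t,\theta,2)$ and attach a path $s,u_1,\dots,u_t$ with $t$ new nodes. The graph has at most $7t^3m^{1-\gamma}\le m$ edges.

Let $c$ be the coefficient of $z^t$ in the residual polynomial $R$. We claim that

$$|c|\ge\frac{\alpha}{4t}\big(2e^{-\sigma_0}\big)^t.\tag{12}$$

For HB, $c=\beta(2e^{-\sigma_0})^{t-1}$ and $\beta\ge e^{-\sigma_0}$, so (12) holds.

For CG, the polynomial $R-c\,2^{1-t}T_t$ has degree less than $t$. Orthogonality gives

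$$\|r^t\|_{(2)}^2=c\,2^{1-t}\langle r^t,T_t(P)e_s\rangle,$$

and hence $\|r^t\|_{(2)}\le|c|\,2^{1-t}$. On the other hand, $x^t$ vanishes at the leaf $u_t$, so (3) gives $\|r^t\|_{(2)}\ge x^*_{u_t}$.

The stopped walk first moves to $u_1$ with probability $\beta/2$. From there it reaches $u_t$, before stopping or returning to $s$, with probability $\sinh\sigma_0/\sinh(t\sigma_0)$. Indeed, $h_j=\sinh(j\sigma_0)$ solves $h_j=\frac\beta2(h_{j-1}+h_{j+1})$ with $h_0=0$. The walk then stops with probability $\alpha$. Using $\sinh(t\sigma_0)\le te^{(t-1)\sigma_0}\sinh\sigma_0$, we get

$$x^*_{u_t}\ge\frac{\alpha\beta}{2t}e^{-(t-1)\sigma_0}\ge\frac\alpha{2t}e^{-t\sigma_0}.$$

This proves (12) for CG.

Only the term $cP^te_s$ of $r^t$ reaches $\mathcal V_t$, and $P^te_s$ has mass at least $p_\theta^t/2$ there. By (3), (12) and $\log\cosh\theta\le\theta^2/2\le\gamma\theta$,

$$\|x^t-x^*\|_1\ge\frac{\alpha^2}{16t}\exp\big((1-\gamma)t\theta-t\sigma_0\big).$$

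If $\theta=\gamma$, the right side tends to infinity, since $\sigma_0\to0$, $t\to\infty$ and $\alpha=\Omega(t^{-2})$. Otherwise the exponent is at least $\gamma N/2-L$, so the error is at least $m^{\gamma/2-o(1)}\epsilon$. In both cases the error exceeds $\epsilon$ for large $m$.

### A.4 Lower bound for NAG

Suppose $t\log\frac1{1-\kappa}\le(1-4\sqrt\gamma)(L+N/2)$. Put

$$\ell=\Big\lceil\frac{(1+\gamma)t}2\Big\rceil\le t,\qquad\theta=\min\Big\{\frac{\gamma^2}4,\ \frac{(1-\gamma)N}{2\ell}\Big\}.$$

We use the graph $\mathcal H(\ell,\theta,2)$, which has at most $6\ell^3e^{2\theta\ell}\le m$ edges. Split $\mathbb ES_J=F_1+F_2$, where $F_1=\mathbb E[S_J;\,J\le\ell]$.

Hoeffding's inequality gives $\Pr(J>\ell)\le e^{-\gamma^2t/2}$. Applying (2) with the actual number of edges,

$$\|F_2(P)e_s\|_1\le\sqrt{12\ell^3}\,e^{\theta\ell}(2t+1)e^{-\gamma^2t/2}=o(1).$$

To bound $F_1$ from below, put $\lambda=\theta/\sqrt\gamma\le1$ and $z=\cosh\lambda$. Since $b\le z$,

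$$S_j(z)\ge U_j(z)-zU_{j-1}(z)=T_j(z)\ge\tfrac12e^{j\lambda}.$$

For large $t$ we have $\Pr(t/2\le J\le\ell)\ge\frac14$. Hence $F_1(z)\ge\frac18e^{t\lambda/2}$.

Let $\nu$ be as in Lemma 3, so that $\cosh(\nu+\theta)=\cosh\lambda\cosh\theta$. Then

$$(\nu+\theta-\lambda)\tanh\lambda\le\log\cosh(\nu+\theta)-\log\cosh\lambda\le\theta^2/2.$$

As $\tanh\lambda\ge\lambda/2$, this gives $\nu\le\lambda-\theta+\sqrt\gamma\,\theta$. Also $\ell-t/2\le\gamma\ell+1$. Lemma 3(a) now yields

$$\|F_1(P)e_s\|_1\ge\tfrac18e^{t\lambda/2-\ell\nu}\ge\tfrac1{8e}\exp\big((1-2\sqrt\gamma)\ell\theta\big).$$

Combining the two parts with (3) and (11), we have for large $m$

$$\|x^t-x^*\|_1\ge\frac\alpha{60}(1-\kappa)^t\exp\big((1-2\sqrt\gamma)\ell\theta\big).$$

If $\theta=\gamma^2/4$, the right side tends to infinity, since $\kappa\to0$, $\ell\ge t/2$ and $\alpha=\Omega(t^{-2})$. Otherwise $(1-2\sqrt\gamma)\ell\theta\ge(1-3\sqrt\gamma)N/2$, and the error is at least $m^{\sqrt\gamma/2-o(1)}\epsilon>\epsilon$.

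Letting $\gamma\to0$ in A.3 and A.4 matches the upper bounds of A.1. ∎
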